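# Global Convergence and Annealing for Score-Function Importance-Weighted Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** With discrete latent variables, importance-weighted variational bounds are maximized by stochastic gradient ascent with score-function (VIMCO) estimators. Existing theory describes these estimators at a fixed parameter as the number $N$ of importance samples grows. We study where the algorithm converges and how fast. The posterior is any positive graphical model of bounded degree with bounded interactions on $d$ variables. The variational family is a sparse belief network of bounded depth, and it need not contain the posterior. Let $K$ be the smallest Kullback–Leibler (KL) divergence available in the family. For every $N$ and every tempering parameter $\alpha$, all stationary points have KL divergence $O(K)$. The untempered bound has a single stationary point once $\log N\ge C(1+K)$, and this threshold is sharp up to the constant. With a zero-variance baseline and an effective-sample-size rule for annealing $\alpha$, the algorithm reaches divergence $O(K)+\varepsilon$ from any initialization in $O((1+d/N)\log(d/\varepsilon))$ iterations. Above the threshold, a second phase finds the global maximizer. We prove that dropping either the annealing or the zero-variance baseline can make convergence exponentially slower. For well-specified families, convergence is global and linear at every depth.

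**Keywords:** REINFORCE gradient estimators · Global convergence · Annealing · Sigmoid belief networks · Sticking the landing

## 1 Introduction

Variational inference (VI) approximates a posterior by maximizing a lower bound on the marginal log-likelihood. The evidence lower bound (ELBO) can be tightened by averaging $N$ importance weights, which gives the IWAE bound (Burda et al., 2016). Raising the weights to a power $1-\alpha$ gives the VR-IWAE bound (Daudel et al., 2023), which interpolates between the two. For discrete latent variables, these bounds are optimized with score-function estimators such as VIMCO (Mnih and Rezende, 2016) and OVIS (Liévin et al., 2020).

Daudel, Tran and Zhang (2026) determined the mean and variance of such estimators as $N\to\infty$. They also designed baselines whose variance vanishes when the approximation is exact, and proposed to anneal $\alpha$ according to the effective sample size (ESS). They left open how these properties affect optimization, and they asked for an annealing schedule with a theoretical basis.

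Asymptotics at a fixed parameter cannot settle these questions. The objective is not concave, it changes with $\alpha$, and at initialization the weights are typically degenerate for every affordable $N$. We give a non-asymptotic analysis of the whole algorithm for sparse belief networks. This class includes mean-field families and sparse versions of the sigmoid belief networks on which VIMCO is usually tested.

Section 2 recalls the estimators and earlier convergence results. Section 3.1 describes the stationary points of the VR-IWAE bound. All of them are within a constant factor of the best KL divergence $K$. Moreover, importance weighting removes every non-optimal stationary point once $\log N$ exceeds a constant multiple of $1+K$, whatever the dimension.

Section 3.2 turns to the algorithm. The main tool is a single Lyapunov function that works for all $(N,\alpha)$ at once, so that $\alpha$ may be chosen adaptively. Under the ESS rule, the number of iterations falls in proportion to $N$ until $N$ is of order $d$. We then prove two separations for well-specified families:

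- With $N=d$, annealing needs $O(\log d)$ iterations, whereas keeping $\alpha\le1/2$ can require $d^{1/7}$.
- The zero-variance baseline needs $O(\log(1/\varepsilon))$ iterations, whereas the original VIMCO baselines and High-ESS OVIS need $\Omega(1/\varepsilon)$.

Section 4 concludes, and the proofs are in the appendix.

## 2 Background

Fix an observation $x$ and a model $p(x,z)$. For a variational density $q_\phi$, write $w_\phi(z)=p(x,z)/q_\phi(z)$ and $s(z)=\nabla_\phi\log q_\phi(z)$. Let $N\ge2$, $\alpha\in[0,1)$ and $\beta=1-\alpha$. With $z_1,\dots,z_N$ drawn independently from $q_\phi$, the VR-IWAE bound is

$$
\ell_N^{(\alpha)}(\phi)=\frac1\beta\,\mathbb E\log\Big(\frac1N\sum_{j=1}^Nw_\phi(z_j)^\beta\Big). \tag{1}
$$

The case $\alpha=0$ is the IWAE bound. Set $W_i=w_\phi(z_i)^\beta/\sum_jw_\phi(z_j)^\beta$. For any baselines $f_{-i}\ge0$ that do not depend on $z_i$, the VIMCO estimator

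$$
-\sum_{i=1}^Ns(z_i)\Big[W_i+\frac1\beta\log\Big(1-W_i+\frac{f_{-i}}{\sum_jw_\phi(z_j)^\beta}\Big)\Big] \tag{2}
$$

is unbiased for the gradient of (1). At $\alpha=0$, VIMCO-AM and VIMCO-GM use the arithmetic and geometric means of the other weights, and High-ESS OVIS uses $f_{-i}=0$.

The VIMCO-zvAM estimator of Daudel, Tran and Zhang (2026) multiplies the arithmetic mean of $(w_\phi(z_j)^\beta)_{j\ne i}$ by $c^{\mathrm{zv}}=Ne^{-\beta/N}-N+1$. Substituting this in (2) gives

$$
g=\sum_{i=1}^Na_i\,s(z_i),\qquad a_i=h(W_i)-h(1/N),\qquad h(W)=-\frac1\beta\log(1-W)-W. \tag{3}
$$

It vanishes when all the weights are equal. We include $\alpha=1$ by continuity. Then (1) is the ELBO and (3) is the leave-one-out REINFORCE estimator.

We study projected stochastic gradient ascent on a compact convex set $\Phi$:

$$
\phi^{(t+1)}=\Pi_\Phi\big(\phi^{(t)}+\eta_tg_t\big). \tag{4}
$$

Unless stated otherwise, $g_t$ is the estimator (3), computed from a fresh batch at $\phi^{(t)}$ with tempering parameter $\alpha_t$. The value $\alpha_t$ may depend on anything observed before that batch is drawn.

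**Earlier work.** Signal-to-noise analyses of importance-weighted gradients concern a single iteration (Rainforth et al., 2018; Liévin et al., 2020; Daudel and Roueff, 2024; Daudel, Tran and Zhang, 2026). Surendran et al. (2024) obtain rates towards stationarity for variational and importance-weighted autoencoders.

Global guarantees are known for the ELBO with log-concave targets and reparameterized gradients (Domke et al., 2023; Kim et al., 2024). They include linear convergence for the sticking-the-landing estimator of Roeder et al. (2017). Ryu and Boyd (2014) and Akyildiz and Míguez (2021) use the convexity of the $\chi^2$ divergence over exponential families. This divergence governs the IWAE bound as $N\to\infty$, and our uniqueness proof uses a finite-$N$ version of their observation.

For policy gradients, Mei et al. (2020) prove linear convergence with exact gradients in entropy-regularized tabular problems. Bhandari and Russo (2024) exclude suboptimal stationary points by backward induction, an idea that we also use. We know of no earlier global convergence guarantee for stochastic gradient ascent with VIMCO.

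## 3 Optimizing Importance-Weighted Bounds over Belief Networks

Let $z\in\mathsf A^d$, where $\mathsf A$ is a finite alphabet. We write $z^k$ for the $k$-th coordinate of $z$, and $z^{<k}$ for the preceding ones. Each unit $k$ has parents $\mathrm{pa}(k)\subset\{1,\dots,k-1\}$, and

$$
q_\phi(z)=\prod_{k=1}^dq_{\phi,k}(z^k\mid z^{<k}),\qquad q_{\phi,k}(z^k\mid z^{<k})\propto\exp\big\langle\phi_k,T_k(z^k,z^{\mathrm{pa}(k)})\big\rangle. \tag{5}
$$

For a function $F$ on $\mathsf A^d$, let $\operatorname{osc}_kF$ be the largest change in $F$ caused by changing only $z^k$. We use the following assumptions.

**(A1)** Up to an additive constant, $\log p(x,\cdot)$ is a sum of terms bounded by $R$ in absolute value. Each term involves at most $m$ coordinates, and each coordinate appears in at most $m$ terms.

**(A2)** Each set $\{k\}\cup\mathrm{pa}(k)$ has at most $m$ elements, and each coordinate lies in at most $m$ of these sets. The features satisfy $\|T_k\|\le1$ and, for some $\lambda>0$, $\operatorname{osc}_k\langle v,T_k\rangle\ge\lambda\|v\|$ for all $v$. Finally, $\Phi=\prod_k\Phi_k$, where each $\Phi_k$ is a nonempty compact convex subset of the centered ball of radius $R$.

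**(A3)** Every directed path in the network has at most $L$ vertices.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $(|\mathsf A|,m,R,\lambda,L)$, and never on $d$, $N$ or $\alpha$.

Assumption (A1) covers Ising and Potts models of bounded degree at any fixed temperature, as well as posteriors of sparse sigmoid belief networks. The condition involving $\lambda$ says that the parameters are identifiable. It holds for conditional probability tables in logit form, and for sigmoid units, where $z^k\in\{0,1\}$ and $T_k=z^k(1,z^{\mathrm{pa}(k)})/\sqrt m$. Mean-field families have $L=1$.

We measure misspecification by

$$
K=\min_{\phi\in\Phi}\mathrm{KL}(\phi),\qquad \mathrm{KL}(\phi)=\mathrm{KL}\big(q_\phi\,\|\,p(\cdot\mid x)\big).
$$

The natural scale of the gradient of (1) turns out to be

$$
\kappa=\alpha+\frac{1-\alpha}N,
$$

and we write $\kappa_t$ for its value at $\alpha_t$.

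### 3.1 Stationary Points of the VR-IWAE Bound

A point $\phi\in\Phi$ is *stationary* if $\langle\nabla\ell_N^{(\alpha)}(\phi),\phi'-\phi\rangle\le0$ for all $\phi'\in\Phi$. Every local maximizer is stationary.

**Theorem 1.** *Assume (A1)–(A3), and let $N\ge2$ and $\alpha\in[0,1]$.*

*(i) Every stationary point of $\ell_N^{(\alpha)}$ satisfies $\mathrm{KL}(\phi)\le CK$.*

*(ii) There are constants $c_0,C_0>0$ such that, if*

$$
K\le c_0\qquad\text{or}\qquad\kappa\le e^{-C_0(1+K)}, \tag{6}
$$

*then $\ell_N^{(\alpha)}$ has exactly one stationary point $\phi^\star$, which is its global maximizer.*

The proof is in Appendix A.3. Part (i) holds however degenerate the weights are. By part (ii), the IWAE bound has a single stationary point once $N\ge e^{C_0(1+K)}$. This sample size depends only on the best member of the family. The conclusion nevertheless covers all of $\Phi$, including regions where the KL divergence is of order $d$ and the large-$N$ expansions are of no use.

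The exponential dependence on $K$ cannot be avoided.

**Proposition 1.** *Let $d=2n$, $\mathsf A=\{-1,1\}$, $T_k=z^k$ with no parents, $\Phi=[-4,4]^d$, and $p(x,z)\propto\exp(4\sum_{k\le n}z^{2k-1}z^{2k})$. Then $cn\le K\le0.7n$. For all $\alpha\in[0,1]$ and $2\le N\le e^{K/6}$, the point $\phi=0$ is stationary, and its value is at least $0.6n$ below the maximum.*

The proof is in Appendix A.4. In the worst case, the IWAE bound thus loses its non-optimal stationary points at $\log N\asymp K$.

### 3.2 Convergence of Stochastic Gradient Ascent

#### 3.2.1 Annealing by the effective sample size

The relative ESS of the tempered weights is

$$
\mathrm{ESS}_\alpha(\phi)=\frac{(\mathbb E\,w_\phi^{\beta})^2}{\mathbb E\,w_\phi^{2\beta}}\in(0,1].
$$

**Theorem 2.** *Assume (A1)–(A3). Run (4) from any $\phi^{(0)}\in\Phi$ with $\eta_t=\rho/\kappa_t$, where $\rho>0$ is fixed. Suppose that one of the following conditions holds almost surely for all $t$:*

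*(a) $\rho\le c\,\kappa_t^2/(d\log N)$;*

*(b) $\mathrm{ESS}_{\alpha_t}(\phi^{(t)})\ge\omega$ and $\rho\le c/(1+d/N)$, where $\omega>0$ is fixed and the constants may depend on it.*

*Then, for all $t\ge0$,*

$$
\mathbb E\,\mathrm{KL}(\phi^{(t)})\le CK+Cd\,e^{-c\rho t}. \tag{7}
$$

The proof is in Appendix B.1. Since $\kappa_t\ge1/N$, case (a) gives polynomial-time convergence for every schedule, including $\alpha_t\equiv0$. Case (b) permits much larger steps. The divergence $CK+\varepsilon$ is then reached in

$$
O\big((1+d/N)\log(d/\varepsilon)\big)\ \text{ iterations, that is, }\ O\big((N+d)\log(d/\varepsilon)\big)\ \text{ evaluations of }p.
$$

When $K=0$, both cases give global linear convergence to the exact posterior.

The condition in (b) involves the population ESS. The next result, proved in Appendix B.2, gives two ways to enforce it.

**Proposition 2.** *Assume (A1)–(A3). There is a constant $\omega>0$ such that the following hold for every $\phi\in\Phi$.*

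*(i) Every $\alpha\in[1-d^{-1/2},1]$ satisfies $\mathrm{ESS}_\alpha(\phi)\ge\omega$.*

*(ii) With probability at least $1-2e^{-N/2048}$ over a batch drawn from $q_\phi$, every $\alpha\in[0,1]$ with $1/\sum_iW_i^2\ge N/2$ satisfies $\mathrm{ESS}_\alpha(\phi)\ge\omega$.*

The threshold in (ii) is the one suggested by Daudel, Tran and Zhang (2026). Suppose that $\alpha_t$ is chosen to pass this test on a pilot batch at $\phi^{(t)}$. Except with probability $2te^{-N/2048}$, the first $t$ iterations then coincide with those of a schedule satisfying (b), namely the one that resets $\alpha_t$ to $1$ whenever the test is misleading.

When $K>0$, the maximizer of the bound depends on $(N,\alpha)$. A second phase finds it.

**Theorem 3.** *Assume (A1)–(A3), let $(N,\alpha)$ satisfy (6), and let $\varepsilon\in(0,1)$. There are a constant learning rate $\eta$ and integers*

$$
t_1\le C\Big(1+\frac dN\Big)\log(2d),\qquad t_2\le e^{C(1+K)}\Big(1+\frac dN+\frac{dK}{N\varepsilon}\Big)\log\frac2\varepsilon
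$$

*with the following property. From any initialization, run $t_1$ iterations as in Theorem 2(b) with $\rho=c/(1+d/N)$. Then run $t_2$ iterations with $(\alpha_t,\eta_t)=(\alpha,\eta)$. With probability at least $9/10$,*

$$
\|\phi^{(t_1+t_2)}-\phi^\star\|^2\le\varepsilon.
$$

The proof is in Appendix B.3. For bounded $K$, the global maximizer of the IWAE bound is found with $O(N+d+dK/\varepsilon)$ evaluations, up to logarithms. Increasing $N$ therefore leaves the order of this cost unchanged until $N$ exceeds $d+dK/\varepsilon$.

#### 3.2.2 Necessity of zero variance and of annealing

**Theorem 4.**

*(i) Assume (A2), and let $p(\cdot\mid x)=q_{\phi^\circ}$ with $\phi^\circ$ in the interior of $\Phi$. Fix $N\ge2$, $\alpha<1$ and $\phi^{(0)}\ne\phi^\circ$. Run (4) with the estimator (2), where $f_{-i}=f((w_\phi(z_j)^\beta)_{j\ne i})$ for a continuous $f\ge0$ such that $f(y,\dots,y)=c_fy$ and $c_f\ne c^{\mathrm{zv}}$. Then there is $a>0$ such that, for all deterministic learning rates $\eta_t\ge0$ and all $t$,*

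$$
\mathbb E\,\mathrm{KL}(\phi^{(t)})\ge\frac a{t+1}.
$$

*(ii) Let $\mathsf A=\{-1,1\}$, $T_k=z^k$ with no parents, $\Phi=[-1,1]^d$, $\phi^{(0)}=0$ and $N=d$, with $d$ large. Run (4) with the estimator (3) and any deterministic sequences $\alpha_t\in[0,1/2]$ and $\eta_t\in[0,d^{10}]$. Then there is a posterior in the family for which, with probability at least $1/2$,*

$$
\mathrm{KL}(\phi^{(t)})\ge cd\qquad\text{for all }t\le d^{1/7}.
$$

The proof is in Appendix B.4. Part (i) applies to VIMCO-AM and VIMCO-GM, for which $c_f=1$, and to High-ESS OVIS, for which $c_f=0$. Thus $c^{\mathrm{zv}}$ is the only value of $c_f$ that allows linear convergence. In particular, two estimators with the same $\sqrt N$ signal-to-noise rate can differ exponentially in their dependence on the accuracy. In the setting of part (ii), the annealed algorithm reaches expected divergence $\varepsilon$ in $O(\log(d/\varepsilon))$ iterations.

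#### 3.2.3 Networks of arbitrary depth

The constants above grow rapidly with $L$. For well-specified families, depth costs at most a polynomial factor.

**Theorem 5.** *Assume (A2) and $K=0$, but not (A3). For every $N\ge2$ and $\alpha\in[0,1]$, the parameter of the posterior is the only stationary point of $\ell_N^{(\alpha)}$. If (4) is run with $\eta_t=\rho/\kappa_t$ and $\rho\le c\kappa_t^2/d^4$ for all $t$, then*

$$
\mathbb E\,\mathrm{KL}(\phi^{(t)})\le Cd^2e^{-c\rho t/d}.
$$

*The constants depend only on $(|\mathsf A|,m,R,\lambda)$.*

The proof is in Appendix B.5. It requires no decay of correlations. The theorem covers, for instance, finite hidden Markov models of any length with transition and emission probabilities bounded away from zero.

#### 3.2.4 Discussion

These results separate the roles of the three design choices. Large $N$ and small $\alpha$ remove non-optimal stationary points. Keeping $\alpha$ close to $1$ early on lets all $N$ samples contribute to each step. The baseline determines the final rate. The analysis also prescribes a learning rate proportional to $1/\kappa$, which grows by a factor $N$ as $\alpha$ moves from $1$ to $0$.

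The results have limits. The constants are large, and the prescribed learning rates depend on them and, in Theorem 3, on $K$. The guarantee $CK$ is informative only when $K$ is small compared with $d$. Dense networks are covered only with constants that grow with their degree. Parameters shared between units are not covered, and the model $p$ is held fixed.

## 4 Conclusion

For sparse belief networks, annealed VIMCO-zvAM reaches a constant-factor approximation from any initialization, with a number of model evaluations nearly linear in the dimension. Above a sample-size threshold set by the misspecification, it finds the global maximizer of the bound. Both the zero-variance baseline and the annealing are needed for these rates.

Three questions remain. The first is whether the guarantees extend to amortized networks with shared parameters. The second is how much misspecification a network of unbounded depth can tolerate. The third is the correct exponent in Theorem 4(ii), which we have not tried to optimize.

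## Appendix A. Deferred proofs for Section 3.1

We abbreviate $\ell=\ell_N^{(\alpha)}$. Expectations without a subscript are under $q_\phi$. Inequalities involving $\ell$ and $g$ are proved for $\alpha<1$. They extend to $\alpha=1$ because all expectations are finite sums of functions that are smooth in $(\phi,\beta)$. The standard inequalities that we use are stated in Appendix C.

### A.1 Estimates for local distributions

Let $|F|_{\mathrm o}^2=\sum_k(\operatorname{osc}_kF)^2$. Fix a minimizer $\phi^\circ$ of $\mathrm{KL}$ on $\Phi$, and put

$$
u=\log w_\phi,\qquad u^\circ=\log w_{\phi^\circ},\qquad \Delta=|u|_{\mathrm o},\qquad e=\phi^\circ-\phi.
$$

The $k$-th block of the score is $s_k=T_k-\mathbb E(T_k\mid z^{<k})$, so $\|s_k\|\le2$ and $\|s\|\le2\sqrt d$. With $\mu_k=\langle e_k,s_k\rangle$,

$$
u=u^\circ+\sum_kr_k,\qquad r_k=\log\frac{q_{\phi^\circ,k}}{q_{\phi,k}}=\mu_k-b_k,\qquad b_k=\log\mathbb E\big(\exp(\mu_k)\mid z^{<k}\big). \tag{8}
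$$

Here $|r_k|,|\mu_k|\le2\|e_k\|\le4R$, and $b_k$ depends only on the parents of $k$. Since $\mu_k$ is bounded and conditionally centered,

$$
c\,\mathbb E(\mu_k^2\mid z^{<k})\le b_k\le\|e_k\|^2/2,
$$

where the upper bound is Hoeffding's lemma. The single-coordinate oscillations of $\log q_\phi$ and of $u$ are at most $C$.

**Lemma 1.** *Assume (A2). Let $\pi$ be a positive distribution with $\operatorname{osc}_k\log\pi\le C$ for all $k$. Under $\pi$, any set of at most $C$ coordinates takes any prescribed values with probability at least $c$, even conditionally on the other coordinates. In particular, for all $k$ and $v$,*

$$
\mathbb E_\pi\langle v,s_k\rangle^2\ge c\|v\|^2,\qquad \mathbb E_\pi\big[\mathbb E(\langle v,s_k\rangle^2\mid z^{<k})\big]\ge c\|v\|^2.
$$

*Proof.* There are boundedly many configurations of the chosen coordinates, and their conditional probabilities have bounded ratios. This proves the first claim. Next, $\operatorname{osc}_k\langle v,s_k\rangle=\operatorname{osc}_k\langle v,T_k\rangle\ge\lambda\|v\|$. Hence $|\langle v,s_k\rangle|\ge\lambda\|v\|/2$ at some configuration of $\{k\}\cup\mathrm{pa}(k)$. Apply the first claim to this configuration, under $\pi$ and under $q_\phi$. ∎

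When $K=0$, we have $\mathrm{KL}(\phi)=\sum_k\mathbb Eb_k$. Without using (A3), we obtain

$$
c\|e\|^2\le\mathrm{KL}(\phi)\le\|e\|^2/2. \tag{9}
$$

**Lemma 2.** *Assume (A1)–(A3). For every $\phi\in\Phi$:*

*(i) $\log\mathbb E\exp(t(F-\mathbb EF))\le Ct^2|F|_{\mathrm o}^2$ for all functions $F$ and all real $t$;*

*(ii) $c\Delta^2\le\mathrm{KL}(\phi)\le C\Delta^2$ and $\Delta^2\le C\min(d,K+\|e\|^2)$;*

*(iii) $\exp(-C\beta^2\Delta^2)\le\mathrm{ESS}_\alpha(\phi)\le\exp(-c\beta^2\Delta^2)$;*

*(iv) $\mathbb P(u\in J)\le C|J|/\Delta$ for every interval $J$ of length $|J|\ge1$.*

*Proof.* (i) Generate $z$ in order, using one independent uniform variable per unit. The $k$-th variable affects only the set $D_k$ formed by $k$ and its descendants. We have $|D_k|\le m^L$, and each unit lies in at most $m^L$ of these sets. Changing the $k$-th variable changes $F$ by at most $\sum_{j\in D_k}\operatorname{osc}_jF$. The bounded-differences inequality gives the claim.

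(ii) and (iii). Let $\psi(t)=\log\mathbb E\exp(t(u-\mathbb Eu))$. Then $\psi''(t)=\operatorname{Var}_{\pi_t}(u)$, where $\pi_t\propto q_\phi\exp(tu)$. Join two coordinates if they appear in a common term of $\log p$ or of $\log q_\phi$. This graph has degree at most $2m^2$. By coloring it, we find an independent set $I$ with $\sum_{k\in I}(\operatorname{osc}_ku)^2\ge c\Delta^2$.

As in the coding method of Besag (1974), condition on the coordinates outside $I$. Those in $I$ are then independent under $\pi_t$, and $u$ is additive in them. Therefore

$$
\psi''(t)\ge\sum_{k\in I}\mathbb E_{\pi_t}\operatorname{Var}_{\pi_t}(u\mid z^{-k})\ge c\Delta^2,\qquad0\le t\le2, \tag{10}
$$

where $z^{-k}$ denotes all coordinates but the $k$-th. For the last step, the effect of $z^k$ on $u$ depends only on the neighbors of $k$. By Lemma 1, the configuration of neighbors that attains $\operatorname{osc}_ku$ has probability at least $c$, and each value of $z^k$ has conditional probability at least $c$.

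We have $\psi(0)=\psi'(0)=0$, $\mathrm{KL}(\phi)=\psi(1)$ and $-\log\mathrm{ESS}_\alpha=\psi(2\beta)-2\psi(\beta)$. Thus (i) and (10) give both two-sided bounds. In particular $|u^\circ|_{\mathrm o}^2\le CK$. By (8), $\Delta\le|u^\circ|_{\mathrm o}+C\|e\|$. Finally $\Delta^2\le Cd$, because each oscillation is bounded.

(iv) We may assume $\Delta\ge1$. Given the coordinates outside $I$, the variable $u$ is a sum of independent terms of bounded range, with variance $\Sigma^2=\sum_{k\in I}\operatorname{Var}(u\mid z^{-k})$. By the Berry–Esseen inequality, the conditional probability of $J$ is at most $C|J|/\Sigma$.

By (10), $\mathbb E\Sigma^2\ge c\Delta^2$. The $k$-th term of $\Sigma^2$ depends only on the neighbors of $k$ and lies in $[0,C\operatorname{osc}_ku]$. Hence $|\Sigma^2|_{\mathrm o}\le C\Delta$. Part (i) and Chebyshev's inequality give $\mathbb P(\Sigma^2<\mathbb E\Sigma^2/2)\le C/\Delta^2$, and the claim follows. ∎

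### A.2 Drift, noise and curvature

Write $u_i=u(z_i)$ and $\partial_i=\partial/\partial u_i$. From $\partial_jW_i=\beta W_i(\mathbf 1_{i=j}-W_j)$ and $h'(W)=(\alpha+\beta W)/(\beta(1-W))$, we get

$$
\partial_ia_i=W_i(\alpha+\beta W_i),\qquad \partial_ja_i=-W_i(\alpha+\beta W_i)\frac{W_j}{1-W_i}\quad(j\ne i). \tag{11}
$$

The diagonal terms are the weights of the doubly reparameterized estimator (Tucker et al., 2019; Daudel et al., 2023). By (11), $\sum_{i,j}|\partial_ja_i|\le2$. So the map from $(u_i)$ to $(a_i)$ is $2$-Lipschitz from the maximum norm to the $1$-norm. It vanishes on constant vectors, and hence, for every real $y$,

$$
\sum_i|a_i|\le2\max_i|u_i-y|,\qquad \|g\|\le4\sqrt d\,\max_i|u_i-y|. \tag{12}
$$

**Lemma 3.** *For each $(\phi,N,\alpha)$ there is a smooth function $H:\mathbb R\to\mathbb R$ such that*

$$
\nabla\ell(\phi)=\mathbb E[s\,H(u)],\qquad H'>0,\qquad0\le H''\le2H',\qquad \bar\kappa:=\mathbb EH'(u)\ge\kappa.
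$$

*Proof.* Unbiasedness and $\mathbb Es=0$ give $\nabla\ell=N\,\mathbb E[s(z_1)h(W_1)]$. Let $H(y)$ be $N\,\mathbb Eh(W_1)$ computed with $u_1$ replaced by $y$. By (11), the first two derivatives of $h(W_1)$ in $u_1$ are $W_1(\alpha+\beta W_1)$ and $\beta W_1(1-W_1)(\alpha+2\beta W_1)$. The second lies between zero and twice the first. Finally, $\bar\kappa=\alpha+\beta\,\mathbb E\sum_iW_i^2\ge\kappa$. ∎

It follows that $H'(y')\le\exp(2|y'-y|)H'(y)$. In particular, Lemma 1 applies to $\pi\propto q_\phi H'(u)$, uniformly in $N$ and $\alpha$. This is why weight degeneracy does not affect the next lemma.

**Lemma 4.** *Assume (A1)–(A3). There are numbers $\gamma_k\in[c,1]$, independent of $(\phi,N,\alpha)$, such that, with $(\Gamma e)_k=\gamma_ke_k$,*

$$
\langle\nabla\ell(\phi),\Gamma e\rangle\ge\bar\kappa\,\big(c\|e\|^2-CK\big)\qquad\text{for all }\phi\in\Phi.
$$

*Proof.* Fix $k$. Let $\tilde u^\circ$ be $u^\circ$ with the coordinates in $D_k$ frozen at fixed values, and set

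$$
U=\tilde u^\circ+\sum_{j\notin D_k}r_j-b_k.
$$

This depends only on the coordinates outside $D_k$. Given these coordinates, $z^k$ has law $q_{\phi,k}$, so $\mathbb E[\mu_kH(U)]=0$. By (8), $u=U+\mu_k+X$ with

$$
|X|\le\delta_k:=\sum_{j\in D_k}\operatorname{osc}_ju^\circ+2\sum_{j\in D_k\setminus\{k\}}\|e_j\|\le C.
$$

By the mean value theorem, $H(u)-H(U)=H'(\xi)(\mu_k+X)$ for some $\xi$ with $|\xi-u|\le C$. Hence $cH'(u)\le H'(\xi)\le CH'(u)$, and

$$
\langle\nabla_k\ell,e_k\rangle=\mathbb E[H'(\xi)\mu_k(\mu_k+X)]\ge c\,\mathbb E[H'(u)\mu_k^2]-C\bar\kappa\|e_k\|\delta_k\ge\bar\kappa\big(c\|e_k\|^2-C\delta_k^2\big).
$$

The last step uses Lemma 1 and Young's inequality.

Let $\gamma_k=\gamma^{n_k}$, where $\gamma\in(0,1)$ and $n_k<L$ is the number of edges in the longest directed path starting at $k$. If $j$ is a strict descendant of $k$, then $\gamma_k\le\gamma\gamma_j$. Each unit has boundedly many ancestors and descendants, so

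$$
\sum_k\gamma_k\delta_k^2\le C|u^\circ|_{\mathrm o}^2+C\gamma\sum_j\gamma_j\|e_j\|^2.
$$

Sum the inequalities for the units with weights $\gamma_k$, take $\gamma$ small enough, and use $|u^\circ|_{\mathrm o}^2\le CK$. ∎

In the next lemma, $\Lambda$ denotes a quantity of the form $C\exp(C\beta^2\Delta^2)$, which may change from line to line.

**Lemma 5.** *Assume (A1)–(A3). For every $\phi\in\Phi$,*

$$
\bar\kappa\le\Lambda\kappa,\qquad\|\nabla\ell\|\le\Lambda\kappa\Delta,\qquad\mathbb E\|g-\nabla\ell\|^2\le\Lambda\kappa^2\Delta^2\frac dN. \tag{13}
$$

*For every unit vector $v$, the second derivative along $v$ satisfies $|\partial_v^2\ell|\le\Lambda\kappa(1+\Delta^2)$ and*

$$
-\partial_v^2\ell\ge\kappa\big(c-\Lambda(\Delta+\Delta^2)\big). \tag{14}
$$

*If $\alpha\le1/4$, then also*

$$
-\partial_v^2\ell\ge\kappa\big(c-\Lambda\kappa(1+\Delta^2)\big). \tag{15}
$$

*Proof.* Adding a constant to $u$ does not change the $W_i$, so we take $\mathbb Eu=0$. Put

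$$
Q_i=\exp\Big(\beta|u_i|+\frac\beta N\sum_j|u_j|\Big)\ge1.
$$

The arithmetic–geometric mean inequality, applied to the denominators, gives $W_i\le Q_i/N$ and $W_j/(1-W_i)\le2Q_j^2/N$ for all $i,j$. By (11),

$$
0\le\partial_ia_i\le\kappa Q_i^2/N,\qquad|\partial_ja_i|\le2\kappa Q_i^2Q_j^2/N^2\quad(j\ne i). \tag{16}
$$

All these bounds remain true, with the same $Q_i$, if any of the $u_j$ are moved towards zero.

Let $\sigma=\langle v,s\rangle$ and $\sigma_i=\sigma(z_i)$. We have $\mathbb E\sigma=0$ and $|\sigma|_{\mathrm o}\le C$. By Lemma 2(i) and Jensen's inequality, the $L^p$ norms of $Q_i$, $u_i$ and $\sigma_i$ are at most $\Lambda$, $C\Delta$ and $C$ respectively, for each fixed $p$. We combine these bounds by Hölder's inequality below.

*Proof of (13).* The first bound follows from $\bar\kappa=N\,\mathbb E\,\partial_1a_1$. Since $\sigma_1$ is centered and independent of the other samples,

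$$
|\partial_v\ell|=N\big|\mathbb E[\sigma_1(a_1-a_1|_{u_1=0})]\big|\le\kappa\,\mathbb E[|\sigma_1u_1|Q_1^2]\le\Lambda\kappa\Delta.
$$

Integrating (16) along the segment from $0$ to $(u_1,\dots,u_N)$ gives $\|a_1\|_{L^2}\le\Lambda\kappa\Delta/N$. Integrating in $u_1$ alone gives $\|a_i-a_i|_{u_1=0}\|_{L^2}\le\Lambda\kappa\Delta/N^2$ for $i\ne1$. So $g$ is within $\Lambda\kappa\Delta\sqrt d/N$ in $L^2$ of $\sum_{i\ne1}s(z_i)\,a_i|_{u_1=0}$, which does not depend on $z_1$. The Efron–Stein inequality and symmetry give the third bound.

*The second derivative.* Let

$$
\tau=-\partial_v^2\log q_\phi=\sum_k\mathbb E(\langle v_k,s_k\rangle^2\mid z^{<k}).
$$

Then $0\le\tau\le1$ and $\mathbb E(\sigma^2-\tau)=0$. Lemma 1 gives

$$
\mathbb E[\tau H'(u)]\ge c\bar\kappa\ge c\kappa. \tag{17}
$$

Differentiate $\partial_v\ell=N\,\mathbb E[\sigma_1h(W_1)]$. The sampling density contributes a factor $\sum_j\sigma_j$, the derivative of $\sigma_1$ is $-\tau(z_1)$, and the derivative of $\log w_\phi(z_j)$ is $-\sigma_j$. This yields

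$$
\partial_v^2\ell=\mathbb E[(\sigma^2-\tau)H(u)]-\mathbb E[\sigma^2H'(u)]+\mathcal R, \tag{18}
$$

where $\mathcal R=N(N-1)\,\mathbb E[\sigma_1\sigma_2G]$ and $G=(1-\partial_2)h(W_1)$. A direct computation from (11) gives

$$
\partial_1\partial_2G=-\beta W_1W_2\big[\alpha^2+2\alpha\beta(W_1+W_2)+6\beta^2W_1W_2\big].
$$

Its absolute value is at most $6\,\partial_1a_1\,\partial_2a_2\le6\kappa^2Q_1^2Q_2^2/N^2$. Since $\sigma_1$ and $\sigma_2$ are independent and centered, we may replace $G$ in $\mathcal R$ by

$$
G-G|_{u_1=0}-G|_{u_2=0}+G|_{u_1=u_2=0}.
$$

Therefore $|\mathcal R|\le6\kappa^2\,\mathbb E[|\sigma_1\sigma_2u_1u_2|Q_1^2Q_2^2]\le\Lambda\kappa^2\Delta^2$.

*Proof of (14).* Rewrite (18) as

$$
-\partial_v^2\ell=\mathbb E[\tau H'(u)]+\mathbb E[(\sigma^2-\tau)(H'-H)(u)]-\mathcal R.
$$

In the middle term we may subtract $(H'-H)(0)$. Since $|H''-H'|\le H'$, (16) bounds this term by $\Lambda\kappa\Delta$ in absolute value. Now (17) gives (14). As $\mathbb E[\tau H'(u)]\le\bar\kappa\le\Lambda\kappa$, the bound on $|\partial_v^2\ell|$ follows too.

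*Proof of (15).* We have $h(W)=\frac\alpha\beta W+\frac1\beta\sum_{n\ge2}W^n/n$. For $\alpha\le1/4$, we also have $1/(2\beta)\le\beta$. Hence

$$
\tfrac12W(\alpha+\beta W)\le h(W)\le W(\alpha+\beta W)+2\alpha^2W+\frac{W^3}{1-W}.
$$

The lower bound and (17) give $\mathbb E[\tau H(u)]\ge c\kappa$. The upper bound gives

$$
\mathbb E[\sigma^2(H-H')(u)]\le\Lambda(\alpha^2+N^{-2})\le\Lambda\kappa^2.
$$

Substituting both in (18) proves (15). ∎

### A.3 Proof of Theorem 1

Since $\Phi$ is a product of convex sets, $\phi+\Gamma e\in\Phi$. At a stationary point, Lemma 4 therefore gives $\|e\|^2\le C_1K$ for a constant $C_1\ge1$. Lemma 2(ii) proves part (i).

Enlarge $C_1$ so that it also serves in (20) below, whose proof does not use this theorem. Define the convex set

$$
\mathcal B=\{\phi\in\Phi:\|\phi-\phi^\circ\|\le\varrho\},\qquad\varrho^2=1000\,C_1(K+c_0).
$$

It contains all the stationary points, and $\Delta^2\le C(K+c_0)$ on it. Choose $c_0\le1$ so small that, when $K\le c_0$, the right side of (14) is at least $c\kappa$ on $\mathcal B$. Then choose $C_0$ so large that $\kappa\le e^{-C_0(1+K)}$ implies $\alpha\le1/4$ and the same lower bound in (15). Under (6), we obtain

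$$
c\kappa I\preceq-\nabla^2\ell\preceq e^{C(1+K)}\kappa I\qquad\text{on }\mathcal B. \tag{19}
$$

A strongly concave function on a convex set has at most one stationary point. A global maximizer exists by compactness, and it is stationary. ∎

### A.4 Proof of Proposition 1

Normalize so that $p(x)=1$. The KL divergence is additive over the $n$ pairs, and the law of a pair is not a product. Thus $K\ge cn$. At $\phi=(4,\dots,4)$, a pair disagrees with probability at most $2e^{-8}$. Its divergence is at most its cross-entropy, which is at most

$$
\log2+\log(1+e^{-8})+16e^{-8}<0.7.
$$

So $K\le0.7n$. Since (1) dominates the ELBO, $\max\ell\ge-0.7n$.

The symmetry $\ell(\phi)=\ell(-\phi)$ makes $0$ stationary. At $\phi=0$, we have $u_i\le n\log2-8B_i$, where the number $B_i$ of disagreeing pairs is Binomial$(n,1/2)$. Since $\log N\le K/6\le n/8$, the sub-Gaussian maximal inequality gives

$$
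\ell(0)\le\mathbb E\max_iu_i\le n\log2-8\Big(\frac n2-\sqrt{\frac{n\log N}2}\Big)\le-1.3n.\qquad∎
$$

## Appendix B. Deferred proofs for Section 3.2

In one-step estimates, a prime denotes the value after the step, and $\mathbb E_t$ is the expectation over the fresh batch.

### B.1 Proof of Theorem 2

Let $\Psi=\langle e,\Gamma e\rangle$, so that $c\|e\|^2\le\Psi\le\|e\|^2\le Cd$. The projection acts block by block and is nonexpansive in each block. Hence

$$
\Psi'\le\Psi+\zeta,\qquad\zeta=-2\eta_t\langle g_t,\Gamma e\rangle+\eta_t^2\|g_t\|^2.
$$

We will show that

$$
\mathbb E\|\phi^{(t)}-\phi^\circ\|^2\le C_1K+Cd\exp(-c\rho t), \tag{20}
$$

which implies (7) by Lemma 2(ii).

*Case (a).* By (12), Lemma 2 and the sub-Gaussian maximal inequality,

$$
\mathbb E_t\|g_t\|^4\le C(d\log N)^2(\Psi+K)^2.
$$

By Lemma 4, there is a constant $C_2$ such that $\langle\nabla\ell,\Gamma e\rangle\ge c\kappa_t\Psi$ whenever $\Psi\ge C_2K$. Put $V=(\Psi-C_2K)_+^2$. Then

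$$
V'\le V+2(\Psi-C_2K)_+\,\zeta+\zeta^2.
$$

Let $\nu_t=\eta_t^2d\log N$. Under (a), $\nu_t$ is at most a small constant times $\rho$, and in particular $\nu_t\le1$. Taking expectations,

$$
\mathbb E_tV'\le(1-c\rho)V+C\nu_t(\Psi+K)^2.
$$

Since $(\Psi+K)^2\le C(V+K^2)$, a small enough constant in (a) gives $\mathbb E_tV'\le(1-c\rho)V+C\rho K^2$. After $t$ steps, $\mathbb EV\le CK^2+Cd^2\exp(-c\rho t)$. Now $\mathbb E\Psi\le C_2K+(\mathbb EV)^{1/2}$ proves (20).

*Case (b).* Lemma 2(iii) gives $(1-\alpha_t)\Delta\le C$, so $\Lambda\le C$ in Lemma 5. Thus $\kappa_t\le\bar\kappa\le C\kappa_t$ and

$$
\mathbb E_t\|g_t\|^2\le C\kappa_t^2(1+d/N)(\Psi+K).
$$

By Lemma 4 and the bound on $\rho$,

$$
\mathbb E_t\Psi'\le\Psi-c\rho\Psi+C\rho K+C\rho^2(1+d/N)(\Psi+K)\le(1-c\rho/2)\Psi+C\rho K.
$$

Iterating proves (20). ∎

### B.2 Proof of Proposition 2

By Lemma 2(iii), it suffices to prove $\beta\Delta\le C$. Part (i) follows from $\Delta^2\le Cd$.

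For (ii), the Dvoretzky–Kiefer–Wolfowitz inequality shows that, with the stated probability, every interval has empirical mass within $1/32$ of its probability under the law of $u$. Work on this event, and suppose that $\beta>0$ passes the test.

The numbers $NW_i$ have empirical mean $1$ and empirical second moment at most $2$. By the Paley–Zygmund inequality, a fraction at least $1/8$ of them is at least $1/2$. By Markov's inequality, a fraction at most $1/16$ exceeds $16$. So a fraction at least $1/16$ of the $u_i$ lies in an interval of length $(\log32)/\beta$. This interval has probability at least $1/32$, and Lemma 2(iv) gives $\beta\Delta\le C$. ∎

### B.3 Proof of Theorem 3

By (20), we can choose $t_1$ as stated with $\mathbb E\|\phi^{(t_1)}-\phi^\circ\|^2\le C_1K+c_0$. Put $y_t=\|\phi^{(t_1+t)}-\phi^\star\|^2$. Since $\|\phi^\star-\phi^\circ\|^2\le C_1K$,

$$
\mathbb Ey_0\le4C_1(K+c_0)=\varrho^2/250.
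$$

Let $S$ be the first $t\ge0$ with $y_t>\varrho^2/4$. Before time $S$, the iterate lies in $\mathcal B$ and $\Delta^2\le C(K+y_t)$.

Write $\eta=\rho_2/\kappa$. Stationarity means $\phi^\star=\Pi_\Phi(\phi^\star+\eta\nabla\ell(\phi^\star))$. Nonexpansiveness of the projection, (19) and (13) give, for $t<S$,

$$
\mathbb E_ty_{t+1}\le(1-2c\rho_2+\Lambda_K\rho_2^2)\,y_t+\Lambda_K\rho_2^2\frac dN(K+y_t),\qquad\Lambda_K=e^{C(1+K)}.
$$

For a small constant $c'$, set

$$
\varepsilon'=c'\varepsilon,\qquad\rho_2=\frac{c'}{\Lambda_K\,(1+d/N+dK/(N\varepsilon))},\qquad t_2=\Big\lceil\frac{\log(\varrho^2/\varepsilon')}{c\rho_2}\Big\rceil.
$$

Then $t_2$ has the stated size, and $\mathbb E_ty_{t+1}\le(1-c\rho_2)y_t+\rho_2\varepsilon'$ for $t<S$.

This recursion has two consequences. First, $\mathbb Ey_{t_2\wedge S}\le\mathbb Ey_0+t_2\rho_2\varepsilon'$, so

$$
\mathbb P(S\le t_2)\le\frac4{250}+C\frac{\varepsilon'}{\varrho^2}\Big(1+\log\frac{\varrho^2}{\varepsilon'}\Big).
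$$

Since $\varrho^2\ge c_0$, this is at most $1/20$ for small $c'$. Second,

$$
\mathbb E[y_{t_2}\mathbf 1_{S>t_2}]\le\varrho^2\exp(-c\rho_2t_2)+\varepsilon'/c\le C\varepsilon'.
$$

By Markov's inequality, $\mathbb P(y_{t_2}>\varepsilon,\ S>t_2)\le1/20$ for small $c'$. ∎

### B.4 Proof of Theorem 4

**Part (i).** Here constants may depend on everything except $t$ and the learning rates. Let $g$ denote the estimator (2). By compactness, $\|g\|\le G_0$ for some $G_0$. Since $\ell$ is smooth and maximal at $\phi^\circ$, we have $\|\nabla\ell(\phi)\|\le C\|e\|$.

When all $N$ samples equal $z$,

$$
g=-\Big[1+\frac N\beta\log\frac{N-1+c_f}N\Big]s(z).
$$

The bracket is nonzero because $c_f\ne c^{\mathrm{zv}}$. By (A2), $s$ takes two values at distance at least $\lambda$. So, uniformly in $\phi$, the estimator takes two values at distance at least $c$, each with probability at least $c$. In particular $\mathbb E\|g-\nabla\ell\|^2\ge v_0>0$.

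Choose $x_0>0$ such that $\Phi$ contains the ball of radius $x_0$ around $\phi^\circ$, and let $y(\phi)=\min(\|\phi-\phi^\circ\|,x_0)^2$. A point outside $\Phi$ and its projection are both at distance at least $x_0$ from $\phi^\circ$. Hence the projection does not change $y$.

There is $\eta_*>0$, with $C\eta_*\le1$, such that

$$
\mathbb E_ty'\ge(1-C\eta)\,y+v_0\eta^2\qquad\text{for }\eta\le\eta_*.
$$

Indeed, if $\|e\|\le x_0/2$ and $\eta G_0\le x_0/2$, the truncation is inactive, and the claim is the bias–variance decomposition. If $\|e\|>x_0/2$, it follows from $y'\ge y-2x_0G_0\eta$ and $y\ge x_0^2/4$.

For $\eta>\eta_*$, one of the two separated values of $g$ sends the iterate to distance at least $c$ from $\phi^\circ$. So $\mathbb E_ty'\ge v_1>0$ in that case.

Suppose that $\mathbb Ey(\phi^{(t)})\ge a/(t+1)$. Minimizing over $\eta$ gives

$$
\mathbb Ey(\phi^{(t+1)})\ge\min\Big(v_1,\ \frac a{t+1}-\frac{C^2a^2}{4v_0(t+1)^2}\Big)\ge\frac a{t+2},
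$$

provided that $a\le\min(v_1,2v_0/C^2)$. Taking also $a\le y(\phi^{(0)})$ starts the induction. We conclude with (9).

**Part (ii).** Draw $\phi^\circ$ uniformly from $\{-1/2,1/2\}^d$. Put $\bar t=\lfloor d^{1/7}\rfloor$ and $\delta=d^{-20\bar t}$. Generate every sampled coordinate by thresholding its own uniform variable, independent of $\phi^\circ$. Let the *rounded algorithm* use the same uniform variables, but round each $h(W_i)$ down to a multiple of $\delta$. We show that it tracks the true algorithm and learns too little about $\phi^\circ$.

*The two algorithms stay close.* Here $s(z)=z-\tanh\phi$, and $u(z)=\langle e,z\rangle$ up to a constant. By (12), $\sum_i|a_i|\le3d$, so $0\le h(W_i)\le4d$. For fixed samples, the Lipschitz property preceding (12) shows that $g$ is $7d$-Lipschitz in $\phi$. Rounding changes $g$ by at most $2d^{3/2}\delta$.

As long as the two algorithms draw the same samples, the distance $x_t$ between their iterates satisfies

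$$
x_{t+1}\le(1+7d^{11})x_t+2d^{12}\delta.
$$

Thus $x_t\le d^{14t}\delta\le d^{-6}$ for $t\le\bar t$. The samples first differ at step $t$ with probability at most $N\sqrt d\,d^{-6}$. With probability $1-o(1)$, therefore, $x_t\le d^{-6}$ for all $t\le\bar t$.

*Far from the target, the update is sparse.* Suppose that the rounded iterate has $\|e\|^2>d/16$, so that $\Delta=2\|e\|>\sqrt d/2$. Since $\beta\ge1/2$, we have $h(W)\le4W$ for $W\le1/2$. A nonzero rounded value thus requires $W_i\ge\delta/4$, and hence

$$
u_i\ge\max_ju_j-2\log(4/\delta).
$$

Apply Lemma 2(iv) and the Dvoretzky–Kiefer–Wolfowitz inequality with deviation $\sqrt{(\log d)/d}$. With conditional probability at least $1-2d^{-2}$, every interval of length $2\log(4/\delta)$ contains at most $n=\lceil C\bar t\sqrt d\log d\rceil$ of the $u_i$. Call a step *sparse* if at most $n$ rounded values are nonzero.

*Sparse steps reach few points.* Condition on all the uniform variables. The rounded trajectory depends on $\phi^\circ$ only through the rounded values. A sparse step has at most $(N(4d/\delta+1))^n$ possible outcomes. The set of points reachable in at most $\bar t$ sparse steps therefore does not depend on $\phi^\circ$, and its size is at most

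$$
\exp(Cn\bar t^{\,2}\log d)\le\exp(Cd^{13/14}\log^2d).
$$

A fixed point is within squared distance $d/16$ of $\phi^\circ$ only if at most $d/4$ of its signs are wrong. By Hoeffding's inequality, this has probability at most $\exp(-d/8)$. By a union bound, with probability $1-o(1)$ every reachable point has $\|e\|^2>d/16$.

On this event, the first non-sparse step starts from a point with $\|e\|^2>d/16$. The probability that such a step occurs before $\bar t$ is at most $2\bar t/d^2$. So, with probability $1-o(1)$, the true iterates have $\|e\|^2\ge d/17$ up to time $\bar t$. Some fixed $\phi^\circ$ achieves at least this average probability, and (9) concludes. ∎

### B.5 Proof of Theorem 5

Since $u^\circ$ is constant, we take $u=\sum_kr_k$. Define

$$
\epsilon_k^2=\sum_{j\ge k}\|e_j\|^2,\qquad U_k=\sum_{j<k}r_j,\qquad X_k=\sum_{j\ge k}r_j,\qquad M_k=\sum_{j\ge k}\mu_j,
$$

with empty sums equal to zero. Then $|X_k-M_k|\le\epsilon_k^2/2$. Given $z^{<k}$, the martingale sum $M_k$ is centered and sub-Gaussian with variance proxy $\epsilon_k^2$.

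If $\epsilon_k\le1$, the conditional expectations of $\exp(\pm2|X_k|)$ lie in $[c,C]$. By Lemma 3,

$$
c\bar\kappa\le\mathbb EH'(U_k)\le C\bar\kappa.
$$

Also, Lemma 1 applies to $\pi\propto q_\phi H'(U_k)$.

*A nearly correct suffix contracts.* Suppose that $\epsilon_k\le1$. Taylor's formula gives

$$
|H(U_k+X_k)-H(U_k)-H'(U_k)X_k|\le H'(U_k)X_k^2\exp(2|X_k|).
$$

Since $\mathbb E[M_kH(U_k)]=0$, we obtain

$$
\sum_{j\ge k}\langle\nabla_j\ell,e_j\rangle=\mathbb E[M_kH(u)]\ge\mathbb E[H'(U_k)M_k^2]-C\bar\kappa\epsilon_k^3.
$$

By orthogonality of martingale increments and Lemma 1,

$$
\mathbb E[H'(U_k)M_k^2]=\sum_{j\ge k}\mathbb E[H'(U_k)\mu_j^2]\ge c\bar\kappa\epsilon_k^2.
$$

So there is a constant $\theta\in(0,1]$ such that

$$
\sum_{j\ge k}\langle\nabla_j\ell,e_j\rangle\ge c\bar\kappa\epsilon_k^2\qquad\text{whenever }\epsilon_k^2\le\theta. \tag{21}
$$

*The preceding unit is then attracted from any distance.* Suppose that $\epsilon_{k+1}\le1$. Replacing $H(u)$ by $H(U_{k+1})$ changes $\mathbb E[\mu_kH(u)]$ by at most $C\bar\kappa\|e_k\|\epsilon_{k+1}$. The variable $U_{k+1}-\mu_k$ depends only on $z^{<k}$, and $|\mu_k|\le C$. Hence

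$$
\mathbb E[\mu_kH(U_{k+1})]=\mathbb E\big[\mu_k\big(H(U_{k+1})-H(U_{k+1}-\mu_k)\big)\big]\ge c\,\mathbb E[H'(U_{k+1})\mu_k^2].
$$

By Lemma 1 and Young's inequality,

$$
\langle\nabla_k\ell,e_k\rangle\ge\bar\kappa\big(c\|e_k\|^2-C\epsilon_{k+1}^2\big). \tag{22}
$$

*A Lyapunov function.* Let $Y_k=\gamma\|e_k\|^2+\epsilon_{k+1}^2$, where $\gamma\le1$ is a small constant with $4R^2\gamma\le\theta/2$. Call $k$ *active* if $Y_k<\theta$. For small $\gamma$, (21) and (22) show that every active $k$ satisfies

$$
\gamma\langle\nabla_k\ell,e_k\rangle+\sum_{j>k}\langle\nabla_j\ell,e_j\rangle\ge c\kappa Y_k. \tag{23}
$$

Set

$$
\Psi=\sum_{k=1}^d\min(Y_k,\theta),\qquad A=\sum_{k\text{ active}}Y_k\le\Psi.
$$

We claim that

$$
\Psi+\|e\|^2\le CdA. \tag{24}
$$

If every index is active, then $\Psi=A$ and $\|e\|^2\le Y_1/\gamma$. Otherwise, let $k$ be the largest inactive index. Then $\epsilon_{k+1}^2\ge\theta/2$, so $k<d$. The index $k+1$ is active and $Y_{k+1}\ge\gamma\theta/2$. Thus $A\ge c$, while the left side of (24) is at most $Cd$. This proves the claim.

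The direction in (23) is feasible. At a stationary point we therefore have $A=0$, and (24) gives $e=0$.

For the algorithm, (12) gives $\|g\|\le8\sqrt d\sum_k\|e_k\|\le8d\|e\|$, so $\|g\|^2\le Cd^3A$. An inactive term of $\Psi$ cannot increase. For an active term, (23) and nonexpansiveness give

$$
\mathbb E_t\min(Y_k',\theta)\le\mathbb E_tY_k'\le(1-c\rho)Y_k+\eta_t^2\,\mathbb E_t\|g_t\|^2.
$$

Sum over $k$, and use the bound on $\rho$ and then (24):

$$
\mathbb E_t\Psi'\le\Psi-c\rho A+C\frac{\rho^2d^4}{\kappa_t^2}A\le\Psi-\frac{c\rho}2A\le\Big(1-\frac{c'\rho}d\Big)\Psi.
$$

Initially $\Psi\le d$. By (9) and (24), $\mathrm{KL}(\phi)\le Cd\Psi$, and the result follows. ∎

## Appendix C. Technical results

The first three results can be found in Boucheron et al. (2013).

**Hoeffding–Azuma and bounded differences.** If the increments of a centered martingale $M$ lie conditionally in intervals of deterministic lengths $c_k$, then $\log\mathbb E\exp(tM)\le t^2\sum_kc_k^2/8$. This applies to $F-\mathbb EF$ when $F$ is a function of independent variables and changing the $k$-th one changes $F$ by at most $c_k$.

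**Sub-Gaussian maxima.** Suppose that $\log\mathbb E\exp(tX_i)\le vt^2/2$ for all real $t$ and all $i\le N$, where $N\ge2$. Then $\mathbb E\max_iX_i\le\sqrt{2v\log N}$. A union bound on the tails also gives $\mathbb E\max_iX_i^4\le C(v\log N)^2$ with an absolute constant.

**Efron–Stein.** Let $G$ be a square-integrable vector-valued function of independent variables, and suppose that $G_i$ does not depend on the $i$-th variable. Then $\mathbb E\|G-\mathbb EG\|^2\le\sum_i\mathbb E\|G-G_i\|^2$.

**Berry–Esseen** (Petrov, 1995). Consider a sum of independent centered variables bounded by $b$, with total variance $\Sigma^2>0$. Its distribution function is uniformly within $Cb/\Sigma$ of that of $\mathcal N(0,\Sigma^2)$, with an absolute constant.

**Dvoretzky–Kiefer–Wolfowitz** (Massart, 1990). The empirical distribution function $F_N$ of $N$ independent draws from any distribution function $F$ satisfies $\mathbb P(\sup|F_N-F|>t)\le2\exp(-2Nt^2)$.
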